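\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bQ}{\overline{\mathcal{Q}}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\mu}
\newcommand{\nm}[1]{\|#1\|_\mu}
\newcommand{\clip}{\operatorname{clip}}

\title{\bf Bellman Residual Orthogonalization\\ without Policy Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zanette and Wainwright proved an oracle inequality for offline
reinforcement learning whose error grows with the entropies of a predictor
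class, a test class and a policy class. We remove the policy entropy. For an
arbitrary test class, we prove an oracle inequality with radius of order
$n^{-1/2}$, up to logarithmic factors, that holds against all policies at once
and needs no knowledge of the behavior policy. The measure of evaluation
uncertainty has to change, and we show that some change is unavoidable. For
likelihood-ratio tests, the original bound holds with $\log n$ in place of the
policy entropy. Under Bellman closure with a general non-convex predictor
class, we obtain the rate $\widetilde O(\sqrt{C^\pi/n})$ against every
comparator with $L^2$ concentrability $C^\pi$, where earlier analyses give
$n^{-1/4}$. The last two procedures run in time polynomial in the sample size
and the sizes of the classes.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy for an unknown Markov
decision process (MDP) is chosen from logged transitions. Large state spaces
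call for a class $\cQ$ of action-value functions, and the logs usually cover
only part of the state-action space. The natural goal is then an oracle
inequality: the learned policy should do nearly as well as any policy that the
data allow one to evaluate.

Zanette and Wainwright~\cite{ZW22} proved such an inequality in great
generality. They test Bellman residuals against a class $\sF$, and maximize
the resulting lower confidence bound over a policy class $\Pi$. With $n$
samples, the error in their main theorem is governed by $\sqrt{\rho/n}$, where
\begin{equation}\label{eq:ZWradius}
\rho\asymp\log|\sF|+\log|\cQ|+\log|\Pi|+\log(1/\delta).
\end{equation}
If $\Pi$ contains all deterministic policies, then $\log|\Pi|$ grows linearly
with the number of states, which defeats the purpose of function
approximation. An explicit policy class also underlies the guarantees in the
papers~\cite{XCJ21,CXJA22,ZRJ23,KTH25,LZJ26}.

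The standard way to compete with \emph{all} policies is to run $T$ steps of
mirror descent at each state~\cite{XCJ21,JX25}. For a general finite class
$\cQ$, the iterates range over a class whose entropy is bounded by about
$T\log|\cQ|$. The sharpest analysis known to us, due to Nguyen-Tang and
Arora~\cite{NA24}, then gives an error of order
$\sqrt{T\log|\cQ|/n}+1/\sqrt T$, which is $n^{-1/4}$ at best. This loss is
known to be avoidable in special situations, such as low-dimensional linear
predictors~\cite{ZWB21}, or a known behavior policy that converts density
ratios into policies~\cite{OPZZ23}. We show that it is avoidable for general
predictor classes and unknown behavior. Our contributions fall into three
groups; Appendix~\ref{app:discussion} discusses their scope and the origin of
the tools.

\paragraph{General guarantees.}
\begin{enumerate}
\item For any test class, we prove an oracle inequality over all policies
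whose radius has no policy entropy (Theorem~\ref{thm:main}).
\item Our uncertainty term differs from that of~\cite{ZW22}. We prove that
simply deleting $\log|\Pi|$ from~\eqref{eq:ZWradius} gives a statement that no
estimator satisfies (Proposition~\ref{prop:lower}).
\end{enumerate}

\paragraph{Domain-specific results.}
When the test class contains the likelihood ratio of the comparator, the bound
of~\cite{ZW22} holds with $\log n$ in place of $\log|\Pi|$, and with no
dependence on the number of actions (Proposition~\ref{prop:ratio}).
Theorem~\ref{thm:main} also covers signed weights and convex classes with
Bellman closure.

\paragraph{Non-convex setting.}
The hardest case is Bellman closure with a non-convex predictor class. Here we
improve the rate from $n^{-1/4}$ to $\widetilde O(n^{-1/2})$ against every
comparator with a square-integrable likelihood ratio
(Theorem~\ref{thm:closure}). The key device is a capped form of exponential
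weights, whose regret becomes negative when its mass visits many predictors.

\section{Background and set-up}

We write $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ for the inner product and norm
of $L^2(\mu)$, and use the subscript $n$ for their empirical versions. We set
$[x]_-=\max\{-x,0\}$. The symbols $c,c_0,c_1$ denote universal constants, and
$c$ may change from line to line.

\subsection{Markov decision processes and Bellman errors}

The MDP has a countable state space, a finite action set $\cA$, a discount
factor $\gamma\in[0,1)$, rewards in $[0,1]$, and a known starting distribution
$\nu$. Policies are stationary and may be randomized. Let $V^\pi$ be the
expected discounted return from $\nu$, so that $0\le(1-\gamma)V^\pi\le1$. Let
$d_\pi$ be the normalized discounted occupancy measure, and $\E_\pi$ the
expectation under it. We write $Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a)$ and
$Q(\nu,\pi)=\E_{s\sim\nu}Q(s,\pi)$. For a transition $z=(s,a,r,s^+)$, the
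temporal difference error and the Bellman error are
\[
\Delta^\pi Q(z)=Q(s,a)-r-\gamma Q(s^+,\pi),\qquad
\cB^\pi Q(s,a)=\E[\Delta^\pi Q(z)\mid s,a].
\]

\begin{assumption}[I.i.d.\ dataset]\label{as:data}
We observe $2n$ independent transitions, where $n=2^K$ for an integer $K\ge1$.
In each of them $(s,a)$ has an unknown law $\mu$, and $(r,s^+)$ is drawn from
the MDP given $(s,a)$.
\end{assumption}

\noindent We split the data into two halves, and write $z_1,\dots,z_n$ for
whichever half is in use.

\subsection{Function spaces and weak representation}

We are given a predictor class $\cQ=\{Q_1,\dots,Q_N\}$ and a finite test class
$\sF$. Both consist of functions of $(s,a)$ with values in $[-1,1]$. Let $\bQ$
be the convex hull of $\cQ$. For $Q\in\bQ$, let $\pi_Q$ be its greedy policy,
with ties broken by a fixed rule. Our estimators return policies in the set
$\Pi_\cQ$ of finite convex combinations $\sum_k q_k\pi_{Q^{(k)}}(a\mid s)$
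with $Q^{(k)}\in\bQ$. The size of $\Pi_\cQ$ plays no role.

Fix a failure probability $\delta\in(0,1/2)$ and a sufficiently large constant
$c_0$. Throughout,
\[
u=c_0\log\frac{n|\sF||\cQ|}{\delta},\qquad u\le\rho\le n,\qquad
\eps=\sqrt{\rho/n},
\]
where the radius $\rho$ is an input to the estimator.

\begin{assumption}[Weak realizability]\label{as:real}
For each $\pi\in\Pi_\cQ$ there is a function $Q^\pi_\star$, within
sup-distance $\eps$ of $\bQ$, such that
\[
\ip{f}{\cB^\pi Q^\pi_\star}=0\quad\text{for all }f\in\sF,
\qquad\text{and}\qquad \E_\pi\cB^\pi Q^\pi_\star=0 .
\]
\end{assumption}

These two equations are the weak realizability conditions of~\cite{ZW22}, and
the true action-value function satisfies them. Their hypothesis, with classes
common to all policies, implies ours whenever $\Pi\supseteq\Pi_\cQ$. We assume
nothing about the action-value function of the comparator. The tolerance
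$\eps$ allows $\cQ$ to be a cover of an infinite class.

\section{Policy Extraction via Weight Functions}

Instead of searching over policies, we search over weight functions. We then
convert the chosen weight into a policy in one pass through fresh data.

\subsection{Lagrangian, extraction and lower confidence bounds}
\label{sec:method}

For a weight function $w\in L^2(\mu)$, possibly signed, define
\[
L(w,Q,\pi)=(1-\gamma)Q(\nu,\pi)-\ip{w}{\cB^\pi Q},\qquad
\Phi(w)=\inf_{Q\in\bQ}L(w,Q,\pi_Q).
\]
The Lagrangian $L$ is affine in each argument separately. The functional
$\Phi$ involves policies only through $\max_aQ(s,a)$, which is Lipschitz in
$Q$ even though $\pi_Q$ is not.

\paragraph{The capped critic.}
Take a stepsize $\eta>0$ and weights $w_1,\dots,w_n$, where $w_t$ is
determined by $z_1,\dots,z_{t-1}$ and
\begin{equation}\label{eq:step}
\eta\,(1+3\|w_t\|_\infty)\le1/2 .
\end{equation}
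Start from $p_{1,j}=M_{0,j}=1/N$. At step $t$, set $Q^t=\sum_jp_{t,j}Q_j$ and
$\pi_t=\pi_{Q^t}$, and compute
\begin{align}
\ell_{t,j}&=(1-\gamma)Q_j(\nu,\pi_t)-w_t(s_t,a_t)\,\Delta^{\pi_t}Q_j(z_t),
\nonumber\\
p_{t+1,j}&\propto\min\{p_{t,j},M_{t-1,j}\}\,e^{-\eta\ell_{t,j}},\qquad
M_{t,j}=\max\{p_{t,j},M_{t-1,j}\},\label{eq:critic}
\end{align}
with $p_{t+1}$ normalized to sum to one. This is exponential weighting, except
that each mass is first capped at its previous record. The cap is needed only
in Section~\ref{sec:nonconvex}.

\paragraph{Extraction.}
Given a pair $(w,\eta)$, run the critic on the second half of the data with
$w_t\equiv w$. Return the policy and the certificate
\[
\widehat\pi=\frac1n\sum_{t=1}^n\pi_t,\qquad
\widehat J=\min_j\frac1n\sum_{t=1}^n\ell_{t,j}
-\frac{3\eta}n\sum_{t=1}^n\big(1+3|w(s_t,a_t)|\big)^2-\frac{5\eps^2}\eta .
\]
Lemma~\ref{lem:extract} shows that $\widehat J$ is a lower bound on
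$(1-\gamma)V^{\widehat\pi}$, and is nearly as large as $\Phi(w)$. No union
bound over policies arises, because $\pi_t$ is fixed before $z_t$ is read.

Each of our estimators forms a list of pairs $(w,\eta)$ without looking at the
second half. It runs the extraction for every pair, and returns the policy
with the largest certificate, together with
$\widehat V=\max\{\widehat J,0\}/(1-\gamma)$.

\paragraph{Choice of the weight.}
For a general test class the list has a single entry. Using the first half,
define $\widehat m_f=\sqrt{2(\|f\|_n^2+\eps^2)}$ and, for
$\alpha\in\mathbb R^\sF$,
\[
w_\alpha=\sum_f\alpha_ff,\qquad |\alpha|=\sum_f|\alpha_f|\,\widehat m_f,\qquad
\widehat\Phi(w)=\inf_{Q\in\bQ}\big\{(1-\gamma)Q(\nu,\pi_Q)
-\langle w,\Delta^{\pi_Q}Q\rangle_n\big\}.
\]
The factors $\widehat m_f$ are the regularized self-normalization
of~\cite{ZW22}. We take
\begin{equation}\label{eq:alpha}
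\widehat\alpha\in\arg\max_{\eps|\alpha|\le3}
\big\{\widehat\Phi(w_\alpha)-77\eps|\alpha|\big\},\qquad
w=w_{\widehat\alpha},\qquad \eta=\frac{\eps}{6(1+|\widehat\alpha|)} .
\end{equation}

\paragraph{Form of guarantees.}
Let $\tau_f=160\,\eps\sqrt{\nm f^2+\eps^2}$. Up to constants, the inequality
of~\cite{ZW22} charges a comparator $\pi$ for the largest value of
$|\E_\pi\cB^\pi Q|$ among predictors with $|\ip f{\cB^\pi Q}|\le\tau_f$ for
all $f$. We use two variants. Let $\sR$ be the convex hull of the greedy
residuals $\{\cB^{\pi_Q}Q: Q\in\bQ\}$, and set
\begin{align*}
U_1(\pi)&=\sup\big\{[\E_\pi b]_-:\ b\in\sR,\ |\ip fb|\le\tau_f
\text{ for all }f\in\sF\big\},\\
U_2(\pi)&=\sup\big\{[\E_\pi\cB^\pi Q]_-:\ Q\in\bQ,\ \ip f{\cB^\pi Q}\ge-\tau_f
\text{ for all non-negative }f\in\sF\big\},
\end{align*}
with $\sup\emptyset=0$. The first keeps all the constraints but changes the
residuals. The second keeps the comparator's own residuals but uses one-sided
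constraints.

\subsection{High-probability guarantees}

\begin{theorem}[Oracle inequality without policy entropy]\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:real} hold, and that
\[
\rho\ge c_1\big\{u+\log^2(n)\,\log(2|\cQ|)\,\log(2n|\cA|)\big\}.
\]
Then with probability at least $1-\delta$, the estimator based on the
pair~\eqref{eq:alpha} satisfies
\[
V^{\widehat\pi}\ \ge\ \widehat V\ \ge\ \sup_{\pi}\Big\{V^\pi-
\frac{\min\{U_1(\pi),U_2(\pi)\}+76\sqrt{\rho/n}}{1-\gamma}\Big\},
\]
where the supremum is over all policies.
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:main}.

\section{Concentrability Coefficients and Test Spaces}\label{sec:tests}

We now specialize to concrete test classes. When $d_\pi\ll\mu$, we write
$w_\pi=d_\pi/\mu$ and $C^\pi=\nm{w_\pi}^2$; otherwise $C^\pi=\infty$. Note
that $1\le C^\pi\le\|w_\pi\|_\infty$.

\subsection{Likelihood ratios}

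When a single test function is proportional to $w_\pi$, we can enumerate the
candidates and avoid the extra logarithms. Let
$\Lambda=\{2^{-3},2^{-4},\dots,2^{-K-3}\}$. We use the list of all pairs
$(kf/n,\eta)$ with $f\in\sF$, $k\in\{1,\dots,n^2\}$ and $\eta\in\Lambda$ such
that $\eta(1+3k/n)\le1/2$.

\begin{proposition}[Likelihood ratio tests]\label{prop:ratio}
Under Assumptions~\ref{as:data} and~\ref{as:real}, the following holds with
probability at least $1-\delta$. For every policy $\pi$ and every $\kappa>0$
such that $w_\pi/\kappa\in\sF$,
\[
V^{\widehat\pi}\ge\widehat V\ge V^\pi-\frac c{1-\gamma}
\Big\{\sqrt{\frac{C^\pi\rho}n}+\frac{\kappa\rho}n\Big\}.
\]
\end{proposition}

\noindent We prove this claim in Appendix~\ref{app:ratio}. The bound has the
same form as the likelihood-ratio bound of~\cite{ZW22}, but the radius may now
be $\rho=u$, which contains no policy entropy.

\subsection{Signed weights and convex Bellman test spaces}\label{sec:convex}

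Theorem~\ref{thm:main} does not require $w_\pi$ to exist. If some $\alpha$
satisfies $\E_\pi b=\ip{w_\alpha}b$ for all $b\in\sR$, then
$U_1(\pi)\le\sum_f|\alpha_f|\tau_f$. For example, let
$\sF=\{\phi_1,\dots,\phi_d\}$ and $\cQ=\{\pm\phi_k\}$. Suppose that the
residuals lie in the span of the features, and that
$\Sigma=\E_\mu\phi\phi^\top$ is invertible. Then
$U_1(\pi)\le c\,\eps\,\|\Sigma^{-1}\E_\pi\phi\|_1$, with a radius that is only
logarithmic in $d$.

Next, suppose that each $b\in\sR$ satisfies $\nm{b-3f}\le\eps$ for some
$f\in\sF$. This holds when $\cQ$ is a fine cover of a convex class closed
under the Bellman operators, and $\sF=\{(Q-Q')/3:Q,Q'\in\cQ\}$. Any $b$ that
passes the tests then obeys
$\nm b^2\le3\tau_f+\eps\nm b\le c(\eps\nm b+\eps^2)$. Hence $\nm b\le c\eps$,
and
\[
U_1(\pi)\le c\,\eps\,\sup_{b\in\sR}\frac{|\E_\pi b|}{\nm b}.
\]

\subsection{The uncertainty term must change}

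The next result explains why Theorem~\ref{thm:main} does not combine the
comparator's own residuals with two-sided constraints.

\begin{proposition}[Impossibility]\label{prop:lower}
For every sample size there are a family of MDPs with $\gamma=1/2$, a
distribution $\mu$, and classes with $|\cQ|=49$ and $|\sF|=4$, such that:
\begin{enumerate}
\item[(a)] In each MDP, $\bQ$ contains the action-value function of every
policy, and is closed under the Bellman operator of every policy.
\item[(b)] Each MDP has an optimal policy $\pi^\circ$ such that, for all
$Q\in\bQ$, the residual $b=\cB^{\pi^\circ}Q$ satisfies
$|\E_{\pi^\circ}b|\le4\max_{f\in\sF}|\ip fb|$ and
$\E_{\pi^\circ}[b^2]\le4\nm b^2$.
\item[(c)] Every estimator has $\E[V^{\pi^\circ}-V^{\widehat\pi}]\ge1/8$ in
some MDP of the family.
\end{enumerate}
\end{proposition}

\noindent The construction is in Appendix~\ref{app:lower}. By (b), the
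uncertainty that~\cite{ZW22} assigns to $\pi^\circ$, with predictor class
$\bQ$, is $O(\sqrt{\rho/n})$. Without the policy entropy their radius would be
$O(\log(n/\delta))$, and their oracle inequality would contradict (c).

\section{Non-Convex Setting}\label{sec:nonconvex}

We now assume only that the test class captures the residuals of the
individual predictors.

\begin{assumption}[Bellman test functions]\label{as:bell}
For each $\pi\in\Pi_\cQ$ and $Q\in\cQ$, there is an $f\in\sF$ with
$\nm{\cB^\pi Q-3f}\le\eps$.
\end{assumption}

If $\cQ$ is Bellman closed up to error $\eps$ in $L^2(\mu)$, this holds with
$\sF=\{(Q-Q')/3:Q,Q'\in\cQ\}$. The argument of Section~\ref{sec:convex} now
yields only $\nm b^2\le c\eps$, and hence the rate $n^{-1/4}$. To do better,
we learn a non-negative weight that belongs to no prescribed class.

\subsection{A weight learner on dyadic intervals}

The weight learner needs $L^2(\mu)$ estimates of sums of residuals
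$\cB^{\pi_t}Q^t$. Such a sum is a mixture, so it need not be close to a
multiple of any test function. However, the part of the sum that belongs to one
predictor $Q_j$ is a multiple of the residual of $Q_j$ under a single averaged
policy. That part can be estimated by regression over $3\sF$. The total
squared error grows with $\sum_j\max_tp_{t,j}$, and the cap
in~\eqref{eq:critic} produces a negative regret term proportional to this sum.

Arrange $\{1,\dots,n\}$ in the binary tree of dyadic intervals. An interval
$I$ has depth $d(I)\in\{0,\dots,K\}$. If $d(I)<K$, its left and right halves
are $I^-$ and $I^+$. For $\eta\in\Lambda$, set
\begin{gather*}
\lambda=100\eta,\qquad \beta=\frac1{2400\,uK^3n\eta},\\
\clip(v)=\min\{\max\{v,0\},1/\lambda\},\qquad
\psi(v)=\lambda\clip(v)^2+3|v-\clip(v)| .
\end{gather*}
The function $\psi$ is convex and $3$-Lipschitz, and we write $\psi'$ for its
right derivative. Run the critic on the first half of the data with the
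weights
\begin{equation}\label{eq:tree}
w_t=\clip(v_t),\qquad
v_t=\beta\sum_{I:\ t\in I^+}\big(d(I)+1\big)\,\widehat G_{I^-}.
\end{equation}
The function $\widehat G_I$ is computed when the interval $I$ ends, as
\begin{gather*}
P_{I,j}=\sum_{t\in I}p_{t,j},\qquad
\widehat g_{I,j}\in\arg\min_{g\in3\sF}\sum_{t\in I}p_{t,j}
\big(g(s_t,a_t)-\Delta^{\pi_t}Q_j(z_t)\big)^2,\\
\widehat G_I=-\sum_jP_{I,j}\,\widehat g_{I,j}-\sum_{t\in I}\psi'(v_t).
\end{gather*}
Each $w_t$ depends only on earlier samples, and~\eqref{eq:step} holds because
$\eta(1+3/\lambda)=\eta+0.03$. The list passed to the extraction consists of
the pairs $(\overline w,\eta)$ with $\overline w=\frac1n\sum_tw_t$, one for
each $\eta\in\Lambda$.

\subsection{Guarantee for policy optimization}

\begin{theorem}[Bellman tests with general predictors]\label{thm:closure}
Under Assumptions~\ref{as:data}, \ref{as:real} and~\ref{as:bell}, with
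probability at least $1-\delta$,
\[
V^{\widehat\pi}\ge\widehat V\ge\sup_\pi\Big\{V^\pi-\frac c{1-\gamma}
\sqrt{\frac{C^\pi\,u\rho\,\log^3n}{n}}\Big\},
\]
where the supremum is over all policies.
\end{theorem}

\noindent Appendix~\ref{app:closure} contains the proof. Under Bellman closure
and with $\rho=u$, the error is of order
\[
\frac{\log(n|\cQ|/\delta)}{1-\gamma}\sqrt{\frac{C^\pi\log^3n}n}.
\]
It does not depend on the numbers of states or actions, and the procedure does
not need to know $C^\pi$. The exponent of $n$ is optimal, as is already the
case for two-armed bandits.

The procedures of Proposition~\ref{prop:ratio} and Theorem~\ref{thm:closure}
take time polynomial in $n$, $|\cQ|$, $|\sF|$ and $|\cA|$, if we count a
function evaluation or an expectation under $\nu$ as one operation. In
particular, $v_t(s,a)$ is obtained by computing $v_1(s,a),\dots,v_t(s,a)$ in
order from the stored regressions.

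\appendix

\section{Additional Discussion}\label{app:discussion}

\subsection{Comparison with the max-min estimator}

Our results improve the policy optimization part of the theorem
of~\cite{ZW22}, for i.i.d.\ data and rich policy classes. That theorem also
gives two-sided intervals, allows adapted data and policy-dependent classes,
and needs realizability only on $\Pi$. We do not reproduce these features. When
both sets of hypotheses hold, nothing is lost. Both methods output a lower
confidence bound that itself satisfies the oracle inequality, so the policy
with the larger bound satisfies both inequalities. Our three estimators can be
combined in the same way.

Three questions remain open. First, Proposition~\ref{prop:lower} shows that
the uncertainty must change, but not that the convex hull in $U_1$ is needed.
Second, we do not claim that the program~\eqref{eq:alpha} is tractable. Third,
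Theorem~\ref{thm:closure} has a factor $\log|\cQ|$ where one would hope for
its square root.

Theorem~\ref{thm:closure} also uses $C^\pi$, whereas the
papers~\cite{XCJ21,ZW22,NA24} allow ratios of Bellman errors, which can be
smaller. The ratios of~\cite{ZW22} involve only the comparator's own
residuals. They cannot replace $C^\pi$, as one sees by applying
Proposition~\ref{prop:lower} with an $\eps$-cover of $\bQ$.

\subsection{Additional literature}

The Lagrangian $L$ is standard~\cite{JH20,GNOP24,KTH25}, and greedy residuals
are tested against weights in the paper~\cite{CJ22}. Liu, Snyder and
Wei~\cite{LSW26} show that realizability and closure for the optimality
operator alone do not suffice under partial coverage. Their positive results
use gaps, curvature or regularization, which we do not need.

Playing exponential weights against a best response is due to Freund and
Schapire~\cite{FS99}. It was used for apprenticeship learning in the
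paper~\cite{SS07}. Our extraction step can be viewed as imitation of the
weighted data. Imitation without an expert policy class has been studied for
one-step problems by Joshi et al.~\cite{J25}, who also use exponential weights
over a value class. Moulin, Neu and Viano~\cite{MNV25} treat
$Q^\pi$-realizable MDPs, with rate $n^{-1/4}$ for general classes, and Viano
et al.~\cite{VMH26} treat the interactive case.

Cancelling an error by negative regret is an idea from the
paper~\cite{ALNS17}. Our cap is inspired by strategies that lock in a fraction
of a running maximum~\cite{DRS11}. The recursion~\eqref{eq:tree} draws on tree
aggregation~\cite{DNPR10} and dyadic restarts~\cite{DGS15}, and the penalty
$\psi$ adapts a reduction of Cutkosky and Orabona~\cite{CO18}. The hidden
subset in Proposition~\ref{prop:lower} follows the lower bounds
of~\cite{FKSX22,LSW26}.

\section{Main Proofs}

Call an event \emph{likely} if it fails with probability at most $2e^{-u}$.
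Each proof below uses at most $(2n|\sF||\cQ|)^c$ likely events. For large
$c_0$, they therefore hold together with probability at least $1-\delta$.

\subsection{Auxiliary results}

We use the following known form of Freedman's inequality (cf.~\cite{BLL11}).
Let $X_t$ be adapted, let $\E_t$ be the expectation given the past, and let
$\zeta>0$ be a constant with $\zeta|X_t|\le1$. Then the event
\begin{equation}\label{eq:freedman}
\Big|\sum_t(X_t-\E_tX_t)\Big|\le\zeta\sum_t\E_tX_t^2+\frac u\zeta
\end{equation}
is likely. Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so that
$\exp\sum_t\{\pm\zeta(X_t-\E_tX_t)-\zeta^2\E_tX_t^2\}$ is a supermartingale,
and Markov's inequality applies.

The occupancy measure satisfies $(1-\gamma)\E_\nu g=\E_\pi[g(s)-\gamma
g(s^+)]$ for every bounded $g$. Taking $g=Q(\cdot,\pi')$ gives, for any two
policies,
\begin{equation}\label{eq:sim}
L(w,Q,\pi')=(1-\gamma)V^\pi+\E_\pi\cB^{\pi'}Q-\ip w{\cB^{\pi'}Q}
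+\E_\pi\big[Q(s,\pi')-Q(s,a)\big].
\end{equation}
The last term is zero if $\pi'=\pi$, and non-negative if $\pi'=\pi_Q$. In
particular,
\begin{equation}\label{eq:ratio}
\Phi(w_\pi)\ge(1-\gamma)V^\pi\qquad\text{whenever }C^\pi<\infty .
\end{equation}

For a run of the critic, put $\ell_{t,0}=\sum_jp_{t,j}\ell_{t,j}$ and
$h_t=1+3|w_t|$. Since $|\Delta^\pi Q|\le3$, we have
$|\ell_{t,j}|\le h_t(s_t,a_t)$. For $j=0,\dots,N$, let
$\overline\ell_j=\frac1n\sum_t\ell_{t,j}$ and
$\overline L_j=\frac1n\sum_t\E_t\ell_{t,j}$. Thus
\[
\overline L_0=\frac1n\sum_tL(w_t,Q^t,\pi_t),\qquad
\overline L_j=\frac1n\sum_tL(w_t,Q_j,\pi_t)\quad\text{for }j\ge1.
\]
Minima over $j$ always range over $1,\dots,N$. Finally, define
\[
H=\frac1n\sum_t\nm{h_t}^2,\qquad \widehat H=\frac1n\sum_th_t(s_t,a_t)^2,\qquad
\theta=\frac{\eps^2}\eta,\qquad \Gamma=\sum_jM_{n,j}\ge1 .
\]

\begin{lemma}[Capped critic]\label{lem:critic}
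For every $j\ge1$,
\begin{equation}\label{eq:regret}
\overline\ell_j\ge\overline\ell_0-\eta\widehat H-\theta+\frac\Gamma{2n\eta}.
\end{equation}
Moreover, on $N+2$ likely events,
\begin{equation}\label{eq:conc}
|\overline\ell_j-\overline L_j|\le\eta H+\theta\quad(j=0,\dots,N),\qquad
|\eta\widehat H-\eta H|\le\tfrac14\eta H+\theta .
\end{equation}
\end{lemma}

\begin{lemma}[Extraction]\label{lem:extract}
Let Assumptions~\ref{as:data} and~\ref{as:real} hold, and let $(w,\eta)$
satisfy~\eqref{eq:step} and be independent of the second half. Suppose that $w$
lies in the span of $\sF$, or that Assumption~\ref{as:bell} holds. Then on
$N+2$ likely events,
\[
(1-\gamma)V^{\widehat\pi}\ \ge\ \widehat J\ \ge\
\Phi(w)-60\eta\big(1+\nm w^2\big)-\frac{11\eps^2}\eta .
\]
\end{lemma}

\begin{lemma}[Uniform deviations]\label{lem:uniform}
Let $m_f=\sqrt{\nm f^2+\eps^2}$, and let $\rho$ be as in
Theorem~\ref{thm:main}. On $2|\sF|$ likely events, every $f\in\sF$ satisfies
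$m_f\le\widehat m_f\le2m_f$ and
\[
\sup_{Q\in\bQ}\big|\langle f,\Delta^{\pi_Q}Q\rangle_n-\ip f{\cB^{\pi_Q}Q}\big|
\le\eps\,m_f .
\]
\end{lemma}

\noindent We prove these lemmas in Appendix~\ref{app:lemmas}. For each of our
estimators, applying Lemma~\ref{lem:extract} to every pair in the list gives
$V^{\widehat\pi}\ge\widehat V$. It therefore remains only to bound one of the
certificates from below.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Reduction to the population.}
Since $\widehat m_f\ge\eps$, we have $\eps\|w_\alpha\|_\infty\le|\alpha|$, so
the pair~\eqref{eq:alpha} satisfies~\eqref{eq:step}. Lemma~\ref{lem:uniform}
gives $\nm{w_\alpha}\le|\alpha|$ and
$|\widehat\Phi(w_\alpha)-\Phi(w_\alpha)|\le\eps|\alpha|$ for all $\alpha$. By
Lemma~\ref{lem:extract} and the definition of $\widehat\alpha$,
\begin{align}
\widehat J&\ge\Phi(w_{\widehat\alpha})-76\eps(1+|\widehat\alpha|)
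\ge\widehat\Phi(w_{\widehat\alpha})-77\eps|\widehat\alpha|-76\eps\nonumber\\
&\ge\max_{\eps|\alpha|\le3}\big\{\Phi(w_\alpha)-78\eps|\alpha|\big\}-76\eps .
\label{eq:pop}
\end{align}

\paragraph{The bound with $U_1$.}
Fix a policy $\pi$, and let
$\Psi(\alpha,b)=\E_\pi b-\ip{w_\alpha}b-78\eps|\alpha|$. The
identity~\eqref{eq:sim} with $\pi'=\pi_Q$ shows that
\begin{equation}\label{eq:dual}
\Phi(w_\alpha)-78\eps|\alpha|\ge(1-\gamma)V^\pi+\inf_{b\in\sR}\Psi(\alpha,b).
\end{equation}
The function $\Psi$ is concave and continuous in $\alpha$, which ranges over a
compact convex set. It is affine and sup-norm continuous in $b$, which ranges
over a convex set. Sion's minimax theorem gives
$\max_\alpha\inf_b\Psi=\inf_b\max_\alpha\Psi$.

Fix $b\in\sR$. If $b$ passes all the tests in the definition of $U_1$, then
$\Psi(0,b)\ge-U_1(\pi)$. Otherwise $|\ip fb|>\tau_f\ge80\eps\widehat m_f$ for
some $f$. Take $\alpha$ supported on this $f$, with
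$|\alpha_f|=3/(\eps\widehat m_f)$ and sign opposite to that of $\ip fb$. Since
$|b|\le3$, we get $\Psi(\alpha,b)\ge-3+240-234\ge0$. Hence
$\inf_b\max_\alpha\Psi\ge-U_1(\pi)$, and~\eqref{eq:pop} yields
$\widehat J\ge(1-\gamma)V^\pi-U_1(\pi)-76\eps$.

\paragraph{The bound with $U_2$.}
Restrict the maximum in~\eqref{eq:pop} to vectors $\alpha\ge0$ supported on
the non-negative tests. Then $w_\alpha\ge0$, so that
$L(w_\alpha,Q,\pi_Q)\ge L(w_\alpha,Q,\pi)$. By~\eqref{eq:sim} with $\pi'=\pi$,
the inequality~\eqref{eq:dual} holds with $\sR$ replaced by the convex set
$\{\cB^\pi Q:Q\in\bQ\}$. A violated constraint now reads $\ip fb<-\tau_f$ for
some $f\ge0$, so the vector $\alpha$ chosen above lies in the restricted set.
The same argument gives the bound with $U_2(\pi)$. \qed

\subsection{Proofs of supporting lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:critic}}

The capped mass has the two expressions
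\[
\min\{p_{t,j},M_{t-1,j}\}=p_{t,j}-(M_{t,j}-M_{t-1,j})
=p_{t,j}\,\frac{M_{t-1,j}}{M_{t,j}}.
\]
Let $Z_t$ be the normalizer in~\eqref{eq:critic}. For $|y|\le1/2$ we have
$1/2\le e^{-y}\le1-y+y^2$. The first expression therefore gives
\[
\log Z_t\le Z_t-1\le-\eta\ell_{t,0}+\eta^2h_t(s_t,a_t)^2
-\tfrac12\sum_j(M_{t,j}-M_{t-1,j}).
\]
The second expression telescopes, and gives
\[
1\ge p_{n+1,j}=\frac1N\,\frac{M_{0,j}}{M_{n,j}}\,
\frac{e^{-\eta n\overline\ell_j}}{\prod_tZ_t}
\ge\frac{e^{-\eta n\overline\ell_j}}{N^2\prod_tZ_t}.
\]
Combining the two bounds, we find that
\[
-2\log N-\eta n\overline\ell_j\le-\eta n\overline\ell_0+\eta^2n\widehat H
-\tfrac12(\Gamma-1).
\]
This implies~\eqref{eq:regret}, because $2\log N+\frac12\le\rho=n\eta\theta$.

For~\eqref{eq:conc}, apply~\eqref{eq:freedman} with $\zeta=\eta$. First take
$X_t=\ell_{t,j}$, for which $\E_tX_t^2\le\nm{h_t}^2$. Then take
$X_t=\eta h_t(s_t,a_t)^2$, for which $\E_tX_t^2\le\nm{h_t}^2/4$
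by~\eqref{eq:step}. \qed

\subsubsection{Proof of Lemma~\ref{lem:extract}}

Here $1+9\nm w^2\le H\le10(1+\nm w^2)$. Since $L$ is affine in the policy, we
have $\overline L_j=L(w,Q_j,\widehat\pi)$ for $j\ge1$. Since $\pi_t$ is greedy
for $Q^t$, we have $\overline L_0\ge\Phi(w)$.

\paragraph{Size of the certificate.}
By~\eqref{eq:regret} and~\eqref{eq:conc},
\[
\widehat J=\min_j\overline\ell_j-3\eta\widehat H-5\theta
\ge\overline L_0-\eta H-4\eta\widehat H-7\theta
\ge\Phi(w)-6\eta H-11\theta .
\]

\paragraph{Validity of the certificate.}
As $\widehat\pi\in\Pi_\cQ$, Assumption~\ref{as:real} provides a function
$Q_\star$ and a $Q\in\bQ$ with $\|Q-Q_\star\|_\infty\le\eps$. The residual
$b_\star=\cB^{\widehat\pi}Q_\star$ is orthogonal to the span of $\sF$. If $w$
lies in this span, then $\ip w{b_\star}=0$. Under Assumption~\ref{as:bell},
the function $\cB^{\widehat\pi}Q$ is within $\eps$ of the span in $L^2(\mu)$,
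so $b_\star$ is within $3\eps$ of it, and orthogonality forces
$\nm{b_\star}\le3\eps$. In both cases, \eqref{eq:sim} with
$\pi=\pi'=\widehat\pi$ gives
\[
\min_j\overline L_j\le L(w,Q,\widehat\pi)
\le L(w,Q_\star,\widehat\pi)+\eps(1+2\nm w)
\le(1-\gamma)V^{\widehat\pi}+\eps(1+5\nm w).
\]
The last term is at most $2\eps\sqrt H\le\eta H+\theta$. By~\eqref{eq:conc},
which also gives $\eta H\le\frac43(\eta\widehat H+\theta)$, we conclude that
\[
(1-\gamma)V^{\widehat\pi}\ge\min_j\overline\ell_j-2\eta H-2\theta
\ge\min_j\overline\ell_j-\tfrac83\eta\widehat H-\tfrac{14}3\theta
\ge\widehat J.
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:uniform}}

The bound~\eqref{eq:freedman} with $X_t=f(s_t,a_t)^2$ and $\zeta=1/2$ gives
\[
\big|\|f\|_n^2-\nm f^2\big|\le\tfrac12\nm f^2+2u/n\le\tfrac12m_f^2 .
\]
Hence $m_f^2\le\widehat m_f^2\le3m_f^2$.

Let $Z$ be the supremum in the statement. It is indexed by the functions
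\[
z\mapsto f(s,a)\big\{Q(s,a)-r-\gamma\max_{a'}Q(s^+,a')\big\},\qquad Q\in\bQ,
\]
which are bounded in absolute value by $3|f|$. Let $\mathcal N(x)$ be their
covering number at radius $x$ in $\|\cdot\|_n$. We use two standard facts
\cite[Chapters 3--5]{Wai19}. By Talagrand's inequality, the event
\[
Z\le2\E Z+c\big(\nm f\sqrt{u/n}+u/n\big)
\]
is likely. By symmetrization and the truncated Dudley bound,
\[
\E Z\le\frac c{\sqrt n}\,\E\Big[\|f\|_n+
\int_{\|f\|_n/\sqrt n}^{3\|f\|_n}\sqrt{\log(2\mathcal N(x))}\,dx\Big].
\]

We bound $\mathcal N$ by Maurey's sampling argument (cf.~\cite{Zha02}). On the
sample, these functions depend on $Q$ through at most $2n|\cA|$ state-action
pairs. Write $Q=\sum_jq_jQ_j$, and draw
$k=\lceil2\log(8n|\cA|)/y^2\rceil$ predictors independently from $q$. By
Hoeffding's inequality and a union bound, their average is within $y$ of $Q$
at all these pairs with probability at least $1/2$. Replacing $Q$ by such an
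average moves the function by at most $2y\|f\|_n$. Therefore
$\log\mathcal N(2y\|f\|_n)\le k\log N$. Integrating, and using
$\E\|f\|_n\le\nm f$, we obtain
\[
\E Z\le c\,\nm f\,\log(n)\sqrt{\log(2N)\log(2n|\cA|)/n}.
\]
For large $c_1$, it follows that $Z\le(\eps\nm f+\eps^2)/2\le\eps m_f$. \qed

\section{Proofs for Section~\ref{sec:tests}}

\subsection{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

Let $f=w_\pi/\kappa$. Since $\E_\mu w_\pi=1$ and $|f|\le1$, we have
$\kappa\ge1$. We may assume that $\eps\sqrt{C^\pi}<1$ and $\kappa\eps^2<1$,
since otherwise the claim follows from $\widehat V\ge0$. As $\eps^2\ge1/n$,
we then have $\kappa<n$ and
\[
\eta^*:=\min\big\{\eps/\sqrt{C^\pi},\,1/(8\kappa)\big\}\in[1/(8n),1/8].
\]
Choose $\eta\in\Lambda\cap(\eta^*/2,\eta^*]$ and
$w=\lfloor\kappa n\rfloor f/n$. This pair is in the list. It satisfies
$\nm w^2\le C^\pi$ and $\nm{w-w_\pi}\le1/n$, so~\eqref{eq:ratio} gives
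$\Phi(w)\ge(1-\gamma)V^\pi-3/n$. By Lemma~\ref{lem:extract}, its certificate
is at least
\[
(1-\gamma)V^\pi-\frac3n-120\eps\sqrt{C^\pi}
-22\max\big\{\eps\sqrt{C^\pi},\,8\kappa\eps^2\big\},
\]
which proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

In this proof $n$ is the total sample size, and $m=n^2$.

\paragraph{Construction.}
The actions are $1$ and $2$. The states are a starting state $x$, four probe
states $y_1^\pm,y_2^\pm$, a pool $\{1,\dots,2m\}$, and an absorbing state
$\bot$ with zero reward. An MDP in the family is indexed by $i\in\{1,2\}$ and
a subset $D$ of the pool of size $m$. Rewards are deterministic.
\begin{itemize}
\item At $x$, action $a$ earns $\frac12\mathbf 1\{a=i\}$ and leads to $\bot$.
\item At a pool state, action $a$ earns $\mathbf 1\{a=1\}$ and leads to
$\bot$.
\item At a probe, both actions earn zero. The next state is uniform on $D$
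from $y_i^+$, uniform on the rest of the pool from $y_i^-$, and uniform on the
whole pool from the other two probes.
\end{itemize}
Let $\mu$ be uniform on the state-action pairs at the probes, and let $\sF$
consist of the indicators of the four probes. Let $\bQ$ be the set of
functions that vanish at $\bot$, equal $\mathbf 1\{a=1\}$ on the pool, and
satisfy
\[
Q(x,a)=q_a,\qquad Q(y_a^\pm,\cdot)=q_a^\pm,\qquad
q_a,q_a^\pm\in[0,\tfrac12],\qquad q_a\ge q_a^+-q_a^-\qquad(a=1,2).
\]
For each $a$, the last constraint cuts one corner off a cube, along the plane
through its three neighbors. Thus $\bQ$ is a polytope with $7^2$ vertices,
which we take as $\cQ$.

\paragraph{Proof of (a).}
The action-value function $Q^\pi$ of any policy has $q_i=1/2$, and has $q_a=0$
and $q_a^+=q_a^-$ for $a\ne i$. Hence $Q^\pi\in\bQ$. Every transition ends in
the pool or at $\bot$, where all members of $\bQ$ agree with $Q^\pi$. The
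Bellman operator of $\pi$ therefore maps all of $\bQ$ to $Q^\pi$.

\paragraph{Proof of (b).}
Let $\pi^\circ$ play $i$ at $x$, play $1$ on $D$, and play $2$ elsewhere. It
has the optimal value $1/2$ from $x$. The residual $b=Q-Q^{\pi^\circ}$
satisfies
\[
|b(x,i)|=\tfrac12-q_i\le(\tfrac12-q_i^+)+q_i^-=|b(y_i^+)|+|b(y_i^-)| .
\]
The measure $d_{\pi^\circ}$ puts mass $1/2$ on $(x,i)$ and the rest on $\bot$,
where $b=0$. Each probe has mass $1/4$ under $\mu$. Both inequalities follow.

\paragraph{Proof of (c).}
Fix $i$, draw $D$ uniformly, and condition on the sampled state-action pairs.
The only remaining data are the $n$ next states. They are distinct with
probability at least $1-\binom n2/m\ge1/2$, and their law is invariant under
permutations of the pool. This law therefore dominates one half of the uniform
law on distinct $n$-tuples, which does not depend on $i$. The suboptimality is
$\frac12(1-\widehat\pi(i\mid x))$, and for any fixed policy its average over
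$i$ is $1/4$. The risk averaged over $(i,D)$ is thus at least $1/8$. \qed

\section{Proof of Theorem~\ref{thm:closure}}\label{app:closure}

Fix $\eta\in\Lambda$. The notation of Lemma~\ref{lem:critic} now refers to the
run on the first half. Define
\[
\xi_t=-\cB^{\pi_t}Q^t-\psi'(v_t),\qquad G_I=\sum_{t\in I}\xi_t,\qquad
W=\frac1n\sum_t\nm{w_t}^2 ,
\]
and note that $|\xi_t|\le6$. We need two lemmas, which are proved in
Appendices~\ref{app:reg} and~\ref{app:tree}.

\begin{lemma}[Regression on intervals]\label{lem:reg}
On at most $2nN|\sF|^2(1+\log_2N)$ likely events, every dyadic interval
satisfies
\[
\nm{\widehat G_I-G_I}^2\le3\eps^2|I|^2+2304\,u\,\Gamma\,|I| .
\]
\end{lemma}

\begin{lemma}[Regret with inexact sums]\label{lem:tree}
For every $w\in L^2(\mu)$, the iterates~\eqref{eq:tree} satisfy
\[
\sum_t\ip{w-v_t}{\xi_t}\le\frac{\nm w^2}{2\beta}+\frac\beta2
\Big\{(K+1)\sum_t\nm{\xi_t}^2+K^2\sum_{I:\,d(I)\ge1}\nm{\widehat G_I-G_I}^2\Big\}.
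\]
\end{lemma}

\subsection{Main argument}

\paragraph{The critic.}
Since $w_t\ge0$, every $Q\in\bQ$ satisfies $L(w_t,Q,\pi_Q)\ge L(w_t,Q,\pi_t)$.
Averaging over $t$ gives $\Phi(\overline w)\ge\min_j\overline L_j$.
Lemma~\ref{lem:critic} then yields
\[
\Phi(\overline w)\ge\overline L_0-2\eta H-\eta\widehat H-3\theta
+\frac\Gamma{2n\eta}
\ge\overline L_0-\frac{13}4\eta H-4\theta+\frac\Gamma{2n\eta}.
\]
We have $H\le10(1+W)$ and $\nm{\overline w}^2\le W$. By
Lemma~\ref{lem:extract}, the certificate of the pair $(\overline w,\eta)$
satisfies
\begin{equation}\label{eq:A}
\widehat J\ge\overline L_0-93\eta(1+W)-15\theta+\frac\Gamma{2n\eta}.
\end{equation}

\paragraph{The weight learner.}
Fix a non-negative $w\in L^2(\mu)$, and let $b_t=\cB^{\pi_t}Q^t$. Using
$|b_t|\le3$ and the convexity of $\psi$, we have the pointwise bound
\begin{align*}
-(w-w_t)\,b_t&\le(w-v_t)\,\xi_t+(w-v_t)\,\psi'(v_t)+3|v_t-w_t|\\
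&\le(w-v_t)\,\xi_t+\psi(w)-\lambda w_t^2 .
\end{align*}
Moreover $\psi(w)\le2\lambda w^2$, since $\psi(w)$ equals $\lambda w^2$ on
$[0,1/\lambda]$ and $3w-2/\lambda$ beyond. Now
$L(w_t,Q^t,\pi_t)=L(w,Q^t,\pi_t)+\ip{w-w_t}{b_t}$, and
$L(w,Q^t,\pi_t)\ge\Phi(w)$. Hence
\begin{equation}\label{eq:B}
\overline L_0\ge\Phi(w)-200\eta\nm w^2+100\eta W
-\frac1n\sum_t\ip{w-v_t}{\xi_t}.
\end{equation}
The intervals of depth at least one satisfy $\sum|I|^2\le n^2$ and
$\sum|I|=Kn$. Lemmas~\ref{lem:reg} and~\ref{lem:tree} therefore give
\begin{align}
\frac1n\sum_t\ip{w-v_t}{\xi_t}
&\le\frac{\nm w^2}{2\beta n}+\frac32\beta K^2n\eps^2
+\beta\big\{18(K+1)+1152\,uK^3\Gamma\big\}\nonumber\\
&\le1200\,uK^3\eta\nm w^2+\theta+\frac\Gamma{2n\eta}.\label{eq:C}
\end{align}
In the last step we bounded the term in braces by $1200\,uK^3\Gamma$, and
substituted the value of $\beta$.

\paragraph{Combining the bounds.}
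When we combine~\eqref{eq:A}, \eqref{eq:B} and~\eqref{eq:C}, the terms in
$\Gamma$ cancel, and $W$ is left with a positive coefficient. Writing
$\sigma^2=uK^3(1+\nm w^2)$, we obtain
\[
\widehat J\ge\Phi(w)-1400\,\sigma^2\eta-\frac{16\eps^2}\eta .
\]
The likely events used so far do not depend on $w$. The bound thus holds for
all $\eta\in\Lambda$ and all non-negative $w\in L^2(\mu)$ at once.

Take $w=w_\pi$ for a policy with $C^\pi<\infty$, so that
$\sigma^2\le2uK^3C^\pi$. If $\eps\sigma\ge1$, the claim follows from
$\widehat V\ge0$. Otherwise $\eta^*=\eps/(8\sigma)$ lies in $[1/(8n),1/8]$,
and $\Lambda$ contains a point of $(\eta^*/2,\eta^*]$. For this stepsize,
\eqref{eq:ratio} gives $\widehat J\ge(1-\gamma)V^\pi-431\,\eps\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Fix $I$ and $j$, and write $P=P_{I,j}>0$ and $y_t=\Delta^{\pi_t}Q_j(z_t)$. The
Bellman error is affine in the policy, so that
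\[
b_{I,j}:=\frac1P\sum_{t\in I}p_{t,j}\,\cB^{\pi_t}Q_j=\cB^{\overline\pi}Q_j,
\qquad\text{where}\quad
\overline\pi=\frac1P\sum_{t\in I}p_{t,j}\,\pi_t\in\Pi_\cQ .
\]
By Assumption~\ref{as:bell}, some $g^*\in3\sF$ satisfies
$\nm{g^*-b_{I,j}}\le\eps$.

For fixed $g,g'\in3\sF$ and $m=2^{-k}$ with $0\le k\le\log_2N$, consider
\[
X_t=\mathbf 1\{p_{t,j}\le m\}\,p_{t,j}
\big\{(g(s_t,a_t)-y_t)^2-(g'(s_t,a_t)-y_t)^2\big\},\qquad t\in I .
\]
The term in braces is at most $12|g-g'|\le72$ in absolute value. Hence
$|X_t|\le72m$ and $\E_tX_t^2\le144\,m\,p_{t,j}\nm{g-g'}^2$. We
apply~\eqref{eq:freedman} with $\zeta=1/(576m)$ to every tuple $(I,j,g,g',m)$.

On these events, choose $g=\widehat g_{I,j}$, $g'=g^*$, and
$m\in[M_{n,j},2M_{n,j})$. Such an $m$ exists because $1/N\le M_{n,j}\le1$. All
the indicators then equal one, and $\sum_tX_t\le0$ by the definition of
$\widehat g_{I,j}$. For fixed $(g,g')$, the conditional means sum to
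\[
P\big\{\nm g^2-\nm{g'}^2-2\ip{g-g'}{b_{I,j}}\big\}
=P\big\{\nm{g-b_{I,j}}^2-\nm{g'-b_{I,j}}^2\big\}.
\]
Writing $e=\nm{\widehat g_{I,j}-b_{I,j}}$, we deduce that
\[
P(e^2-\eps^2)\le\tfrac14P\nm{\widehat g_{I,j}-g^*}^2+576\,mu
\le\tfrac12P(e^2+\eps^2)+576\,mu .
\]
Thus $Pe^2\le3P\eps^2+2304\,uM_{n,j}$. Finally,
$\widehat G_I-G_I=-\sum_jP_{I,j}(\widehat g_{I,j}-b_{I,j})$ and
$\sum_jP_{I,j}=|I|$. The Cauchy--Schwarz inequality gives
\[
\nm{\widehat G_I-G_I}^2\le|I|\sum_j\big(3P_{I,j}\eps^2+2304\,uM_{n,j}\big),
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Let $S_k=\sum_{d(I)=k}\nm{G_I}^2$. By the definition~\eqref{eq:tree},
\[
\sum_t\ip{v_t}{\xi_t}=\beta\sum_{d(I)<K}\big(d(I)+1\big)
\ip{\widehat G_{I^-}}{G_{I^+}} .
\]
Since $2\ip{G_{I^-}}{G_{I^+}}=\nm{G_I}^2-\nm{G_{I^-}}^2-\nm{G_{I^+}}^2$,
summation by parts gives
\[
\sum_{d(I)<K}\big(d(I)+1\big)\ip{G_{I^-}}{G_{I^+}}
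=\frac12\sum_{k=0}^{K-1}(k+1)(S_k-S_{k+1})
=\frac12\sum_{k=0}^KS_k-\frac{K+1}2S_K .
\]
Replacing $G_{I^-}$ by its estimate changes each summand by at most
\[
K\nm{\widehat G_{I^-}-G_{I^-}}\nm{G_{I^+}}
\le\tfrac12\nm{G_{I^+}}^2+\tfrac12K^2\nm{\widehat G_{I^-}-G_{I^-}}^2 .
\]
The terms $\frac12\nm{G_{I^+}}^2$ sum to at most $\frac12\sum_{k\ge1}S_k$.
Therefore
\[
\sum_t\ip{v_t}{\xi_t}\ge\frac\beta2\Big\{S_0-(K+1)S_K
-K^2\sum_{d(I)\ge1}\nm{\widehat G_I-G_I}^2\Big\}.
\]
On the other hand, $\sum_t\ip w{\xi_t}\le\nm w^2/(2\beta)+\beta S_0/2$, and
$S_K=\sum_t\nm{\xi_t}^2$. Subtracting the two bounds completes the proof. \qed

\end{document}
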